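\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbf M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multiple Robustness and the Smoothness Threshold for\\ Root-$n$ Estimation with Many Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With three conditionally independent proxies of a finite latent variable, there are estimators that remain consistent when the model for one proxy is wrong. We ask how many wrong models a given collection of proxies can tolerate, and show that this number $t$ determines when $\sqrt n$-consistent estimation is possible. Suppose the full-data law depends on $d$ covariates with H\"older smoothness $s$, and $t\ge1$. Every full-data mean can be estimated at rate $\sqrt n$ if $s>d/(2t+2)$, whereas almost none can if $s<d/(2t+2)$. The threshold can therefore lie far below the familiar $d/4$. We then compute $t$. Its worst-case value is an exact function of the Kruskal ranks of the proxies, none of which need be complete. For almost every law, and over a wide range of problem sizes, it asymptotically attains the sphere-packing bound of coding theory.
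\end{abstract}

\section{Introduction}

Diagnostic tests, questionnaire items and automated annotations are often analyzed as noisy measurements, or proxies, of an unobserved categorical variable. If the proxies are independent given the latent variable and covariates, rank conditions identify the full-data law up to labeling \citep{kruskal,sb,amr}. The error rates of the proxies may then depend on the covariates in an unrestricted way, which makes them difficult nuisance functions.

Recent work develops estimators that are insensitive to these nuisance functions. \citet{zhou} treat a hidden binary treatment and \citet{guooutcome} a hidden outcome. \citet{guo} give a general construction. From each of three complete proxies they form an unbiased weight $\omega_j$ for a latent class indicator, and they replace the indicator by
\begin{equation}\label{eq:maj}
\omega_1\omega_2+\omega_1\omega_3+\omega_2\omega_3-2\omega_1\omega_2\omega_3 .
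\end{equation}
This majority vote is unbiased if at most one of the three proxy models is wrong. It gives $\sqrt n$-consistency when products of two nuisance errors are $o_p(n^{-1/2})$. At the usual regression rate $n^{-s/(2s+d)}$, this requires $s>d/2$. \citet{egami} obtain Neyman-orthogonal estimators from more than three proxies and use the additional proxies to gain efficiency.

A separate literature studies the least smoothness under which a functional is estimable at rate $\sqrt n$. For integral functionals of a density, and for treatment effects with equally smooth nuisance functions, the threshold is $d/4$ \citep{bm,robins08,robins09}. Orthogonality of higher order can relax nuisance rate conditions, but it is available only in particular models \citep{mackey,bjw}.

We ask what replaces ``one out of three'' in Equation~\ref{eq:maj} for an arbitrary collection of proxies, and whether the answer describes one construction or the estimation problem itself. We call the number of proxy models that may be wrong the \emph{tolerance} $t$. Our main result, Theorem~\ref{thm:main}, is that the smoothness threshold for $\sqrt n$-consistency is $d/(2t+2)$. The upper bound includes estimation of all nuisance functions and needs no smoothness of the covariate density. The lower bound applies to all estimators. Theorems~\ref{thm:worst} and~\ref{thm:typical} compute the tolerance in the worst case and in the typical case. For instance, with four latent classes and eight proxies, the threshold is $d/4$ near identically distributed binary proxies, $d/6$ near almost every set of binary proxies, and $d/8$ for complete proxies. To our knowledge, neither the threshold nor its connection with multiple robustness has been established before.

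Section~\ref{sec:prelim} defines tolerance, Section~\ref{sec:tol} computes it, and Section~\ref{sec:est} gives the estimation results. Longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Setup}

The latent variable $H$ takes values in $\{1,\dots,K\}$, with $K\ge2$. We observe $n$ independent copies of covariates $X$ and proxies $W_1,\dots,W_m$.

\begin{assumption}\label{as:ci}
The proxies $W_1,\dots,W_m$ are mutually independent given $(H,X)$.
\end{assumption}

Assumption~\ref{as:ci} is in force throughout. As in \citet{guo}, proxy $j$ enters through a vector of basis functions $b_j(W_j)\in V_j=\R^{q_j}$. We take it to be bounded, with first coordinate $1$. We call a proxy \emph{categorical} if it takes $q_j$ values and the other coordinates of $b_j$ are the indicators of all but one value. Put
\[
V=V_1\otimes\dots\otimes V_m,\qquad D=\dim V=\prod_jq_j,\qquad B=b_1(W_1)\otimes\dots\otimes b_m(W_m).
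\]

The nuisance functions are $\pi_h(x)=P(H=h\mid X=x)$ and $\mu_{hj}(x)=\E[b_j(W_j)\mid H=h,X=x]$. A \emph{configuration} is an array $\mu=(\mu_{hj})$ of vectors with first coordinate $1$. The parameter $\theta=(\pi,\mu)$ ranges in the affine space defined by these constraints and $\sum_h\pi_h=1$. For a set $T$ of proxies write $\mu_{h,T}=\bigotimes_{j\in T}\mu_{hj}$, and write $\mu_h^\otimes$ for the product over all proxies. Tensor factors are always understood to be in their natural order. Then
\[
\E[B\mid X]=\tau(\theta(X)),\qquad\text{where }\ \tau(\theta)=\sum_h\pi_h\mu_h^\otimes .
\]

Our targets are means $\psi=\E[\phi]$ of full-data functions $\phi=\ip{\Phi_H(X)}{B}$, where $\Phi(x)=(\Phi_h(x))_h\in V^K$ is bounded. Thus
\[
\psi=\E\big[\Psi(\theta(X),\Phi(X))\big],\qquad\text{where }\ \Psi(\theta,\Phi)=\sum_h\pi_h\ip{\Phi_h}{\mu_h^\otimes}.
\]
With categorical proxies, every bounded function of the full data has this form. A function $\phi(H)$ corresponds to $\Phi_h=\phi(h)\mathbf 1$, where $\mathbf 1=e_1\otimes\dots\otimes e_1$.

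\subsection{Robust Estimating Equations}

Fix a value of $X$. We seek an observed-data function $\ip{\Lambda}{B}$ to stand in for $\phi$. Let $O_h^t(\mu)\subseteq V$ be the span of the product tensors that differ from $\mu_h^\otimes$ in at most $t$ factors.

\begin{definition}[Robust version]
A tensor $\Lambda$ is a $t$-robust version of $\Phi$ at $\mu$ if $\ip{\Lambda-\Phi_h}{w}=0$ for every $h$ and every $w\in O_h^t(\mu)$.
\end{definition}

In words, $\ip{\Lambda}{B}$ and $\phi$ have the same mean in each latent class whenever the working configuration $\mu$ is correct for all but $t$ proxies. Equation~\ref{eq:maj} is a $1$-robust version of a class indicator.

\begin{definition}[Tolerance]
The tolerance $t(\mu)$ is the largest $t$ such that every $\Phi$ has a $t$-robust version at $\mu$. It is $-1$ if there is no such $t\ge0$.
\end{definition}

Let $E_j\subset V_j$ consist of the vectors with first coordinate $0$, and let $E_T=\bigotimes_{j\in T}E_j$. Since $V_j=\R\mu_{hj}\oplus E_j$,
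\begin{equation}\label{eq:dec}
O_h^t(\mu)=\bigoplus_{|T|\le t}E_T\otimes\mu_{h,T^c},\qquad \dim O_h^t(\mu)=v_t:=\sum_{|T|\le t}\prod_{j\in T}(q_j-1).
\end{equation}
The standard bases of the $E_T$ give a basis of $O^t_h(\mu)$. Let $\M_h$ have this basis as its columns, and let $\M=(\M_1,\dots,\M_K)$. The entries of $\M$ are polynomials in $\mu$. A \emph{relation of order $t$} is a tuple of tensors $w_h\in O_h^t(\mu)$ with $\sum_hw_h=0$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $\Phi$ has a $t$-robust version if and only if $\sum_h\ip{\Phi_h}{w_h}=0$ for every relation of order $t$.
\item[(ii)] $t(\mu)\ge t$ if and only if $\M$ has full column rank. In that case a $t$-robust version is
\[
G_t(\mu)\Phi=\M(\M^\top\M)^{-1}(\M_h^\top\Phi_h)_{h=1}^K .
\]
\item[(iii)] If $\Lambda$ is a $t$-robust version of $\Phi$ at $\tilde\mu$, and $\Delta_{hj}=\mu_{hj}-\tilde\mu_{hj}$, then
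\begin{equation}\label{eq:bias}
\ip{\Lambda}{\tau(\theta)}-\Psi(\theta,\Phi)=\sum_h\pi_h\sum_{|T|>t}\ip{\Lambda-\Phi_h}{\Delta_{h,T}\otimes\tilde\mu_{h,T^c}} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Robustness is the linear system $\M^\top\Lambda=(\M_h^\top\Phi_h)_h$, and the kernel of $\M$ corresponds to the relations. This gives (i) and (ii). For (iii), expand $\mu_h^\otimes=\sum_T\Delta_{h,T}\otimes\tilde\mu_{h,T^c}$. The terms with $|T|\le t$ belong to $O_h^t(\tilde\mu)$.
\end{proof}

Tolerance is thus computed by a matrix rank, and $\{\mu:t(\mu)\ge t\}$ is open. Every term of the bias in Equation~\ref{eq:bias} contains the errors of at least $t+1$ different proxy models.

\section{Tolerance}\label{sec:tol}
\subsection{Tolerance under Rank Conditions}

The \emph{Kruskal rank} of proxy $j$ is the largest $k$ such that any $k$ of $\mu_{1j},\dots,\mu_{Kj}$ are linearly independent. With sufficiently rich basis functions, Kruskal rank $K$ is completeness. Kruskal rank at least $2$ says only that the $K$ conditional laws are distinct.

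\begin{thm}\label{thm:worst}
Given integers $2\le k_j\le K$, let
\[
t_*=\min\left\{\left\lfloor\frac{m-1}{2}\right\rfloor,\ \left\lfloor\frac{1+\sum_j(k_j-1)}{K}\right\rfloor-1\right\}.
\]
\begin{enumerate}
\item[(i)] Every configuration with Kruskal ranks at least $k_1,\dots,k_m$ has tolerance at least $t_*$.
\item[(ii)] If $2t\ge m$, no nonconstant $\phi(H)$ has a $t$-robust version at any configuration.
\item[(iii)] For categorical proxies with $W_j\mid H=h\sim\mathrm{Bin}(k_j-1,z_h)$ and $0<z_1<\dots<z_K<1$, the Kruskal ranks are $k_j$ and $\mathbb I\{H=K\}$ has no $(t_*+1)$-robust version.
\end{enumerate}
Hence $t_*$ is exactly the least tolerance compatible with these Kruskal ranks.
\end{thm}

Appendix~\ref{app:worst} contains the proof. Part (i) is a multilinear counterpart of Segre's bound for polynomial interpolation with multiplicities \citep{ctv,nt}. We borrow from that literature the plan of separating one point from the others by a product of linear forms. Part (iii) parallels the sharpness of Kruskal's uniqueness theorem \citep{derksen}.

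\begin{example}
For $m=3$, the inequality $t_*\ge1$ is Kruskal's identification condition $k_1+k_2+k_3\ge2K+2$. It holds for ranks $(K,K,2)$. So completeness of the third proxy, which \citet{guo} add in passing from identification to influence functions, is not needed for robust weights to exist. For $m$ complete proxies, parts (i) and (ii) give tolerance exactly $\lfloor(m-1)/2\rfloor$.
\end{example}

\begin{example}
Let $H=(H',H'')$, where each component has its own proxies. The tolerance is the smaller of the two separate tolerances. Indeed, $O^t_{(h',h'')}\subseteq O^t_{h'}\otimes O^t_{h''}$, while a relation for $H'$ becomes a relation for $H$ on tensoring with a fixed $\mu_{h''}^\otimes$, and vice versa. The two latent variables may be dependent.
\end{example}

\subsection{Tolerance of Typical Proxies}

In the worst case, tolerance $t$ requires $(t+1)K-1$ binary proxies. Typical proxies do far better. Below, ``almost every'' refers to Lebesgue measure on configurations.

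\begin{thm}\label{thm:typical}
Fix $K$, $t$ and $q_1,\dots,q_m$. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] Almost every configuration has tolerance at least $t$.
\item[(b)] Each nonconstant $\phi(H)$ has no $t$-robust version at almost every configuration.
\end{enumerate}
Alternative (b) holds if $Kv_t>D$. Alternative (a) holds if
\begin{equation}\label{eq:pack}
(K-1)v_t+\binom{v_t}{2}<D .
\end{equation}
It also holds if $\prod_j\{1,\dots,q_j\}$ contains $K$ words at pairwise Hamming distance at least $2t+1$.
\end{thm}

Appendix~\ref{app:typical} contains the proof. The sufficiency of Equation~\ref{eq:pack} is an application of the stationarity argument of \citet{bc}, which goes back to \citet{adl}. For $t=1$, the use of codes appears in \citet{cgg}.

The number $v_t$ is the size of a Hamming ball, so $K\le D/v_t$ is the sphere-packing bound. For binary proxies and $t\le m/10$ we have $v_t\le2^{0.47m}$, and hence $v_t^2=o(D)$. In this range, the largest number of classes for which typical proxies have tolerance at least $t$ is
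\[
(1+o(1))\,2^m\Big/\sum_{i\le t}\binom mi\qquad(m\to\infty).
\]
Noiseless binary proxies have tolerance at least $t$ exactly when their response patterns form a $t$-error-correcting code. When $t/m$ tends to a positive constant, such codes are exponentially smaller than this, by the Elias bound \citep{vanlint}. Typical noisy proxies can therefore be more tolerant than any noiseless ones.

\section{Estimation}\label{sec:est}

\begin{assumption}\label{as:theta}
The parameter $\theta(x)$ takes values in a known compact set $\Theta$ on which $\tau$ is injective. For some $t\ge1$, every $(\pi,\mu)\in\Theta$ has $\min_h\pi_h>0$ and $t(\mu)\ge t$.
\end{assumption}

Injectivity says that the model is identified. If the ranks in Theorem~\ref{thm:worst} give $t_*\ge1$, it follows from Kruskal's theorem once the labels are fixed \citep{sb}. Moreover, every $\theta^0$ with positive class probabilities and tolerance $t\ge1$ has a compact neighborhood satisfying Assumption~\ref{as:theta}, because $\tau$ is an immersion there (Appendix~\ref{app:ext}). We write
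\[
\varphi=\ip{G_t(\mu(X))\Phi(X)}{B},\qquad\text{so that }\ \E[\varphi]=\psi .
\]

\subsection{Estimation from an Arbitrary Regression Estimate}

The next lemma expresses the weights in terms of a regression of observed variables.

\begin{lemma}\label{lem:ext}
Under Assumption~\ref{as:theta}, there is a smooth, compactly supported function $\Gamma$ on $V$, whose values are linear maps $V^K\to V$, such that for all $\theta\in\Theta$ and $y\in V$ we have $\Gamma(\tau(\theta))=G_t(\mu)$ and
\begin{equation}\label{eq:flat}
\big|\ip{\Gamma(y)\Phi}{\tau(\theta)}-\Psi(\theta,\Phi)\big|\le C\|\Phi\|\,\|y-\tau(\theta)\|^{t+1}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:ext}. In the following consequence $\Phi$ may be unknown, as it is when $\phi-\psi$ is a full-data influence function.

\begin{proposition}\label{prop:box}
Let Assumption~\ref{as:theta} hold, and let $\hat y$ and $\hat\Phi$ be computed from an independent sample. Suppose $\hat\Phi$ is uniformly bounded and $L^2$-consistent, with full-data bias $\E\ip{\hat\Phi_H(X)}{B}-\psi=o_p(n^{-1/2})$. If
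\[
\|\hat y(X)-\E[B\mid X]\|_{L^{t+1}}=o_p\big(n^{-1/(2t+2)}\big),
\]
then $\mathbb P_n\ip{\Gamma(\hat y(X))\hat\Phi(X)}{B}=\mathbb P_n\varphi+o_p(n^{-1/2})$.
\end{proposition}

\begin{proof}
By Equation~\ref{eq:flat}, the bias given the independent sample is $o_p(n^{-1/2})$. Since $\Gamma$ is bounded and Lipschitz, the estimated function converges to $\varphi$ in $L^2$. Chebyshev's inequality controls the centered empirical mean of the difference.
\end{proof}

\subsection{The Smoothness Threshold}

Fix $0<c_0\le1$ and $C_0>0$. Let $\mathcal P_s$ consist of the laws satisfying Assumptions~\ref{as:ci}--\ref{as:theta} and the following two conditions. First, $X$ has a density on $[0,1]^d$ with values in $[c_0,1/c_0]$. Second, $\theta(\cdot)$ is $s$-H\"older: with $\ell=\lceil s\rceil-1$, its derivatives of orders $1,\dots,\ell$ are bounded by $C_0$, and those of order $\ell$ are $(s-\ell)$-H\"older with constant $C_0$.

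At the usual regression rate, Proposition~\ref{prop:box} requires $s>d/(2t)$. The true threshold is lower.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:theta} hold, let $\Phi$ be known, and set
\[
s_*=\frac{d}{2t+2},\qquad \delta_n=n^{-\frac{(2t+2)s}{(2t+2)s+d}} .
\]
\begin{enumerate}
\item[(i)] If $s>s_*$, there is an estimator with $\sup_{\mathcal P_s}n\,\E(\hat\psi-\mathbb P_n\varphi)^2\to0$. In particular,
\[
\sqrt n(\hat\psi-\psi)\overset{d}{\longrightarrow}\mathcal N(0,\operatorname{Var}\varphi).
\]
\item[(ii)] Suppose the proxies are categorical and $\theta^0$ is an interior point of $\Theta$ at which all class-specific category probabilities are positive. Suppose $\Phi$ is constant in $x$ and has no $(t+1)$-robust version at $\mu^0$. If $s\le s_*$, then for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P_s}P\big(|\hat\psi-\psi|\ge c\,\delta_n\big)\ge\tfrac14 ,
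\]
even if $X$ is known to be uniform. For $s<s_*$ we have $\sqrt n\,\delta_n\to\infty$.
\item[(iii)] Suppose $t$ is odd, $s\le1$, $X$ is uniform and $\Phi$ is constant in $x$. If $\frac{t}{t+2}s_*<s\le s_*$, there is an estimator with $\E(\hat\psi-\psi)^2\le C\delta_n^2$ for all such laws in $\mathcal P_s$.
\end{enumerate}
\end{thm}

The three parts are proved in Appendices~\ref{app:upper}--\ref{app:pairs}. The estimator in (i) undersmooths the regression and removes the bias caused by its noise with a generalized jackknife \citep{sgo}. Part (ii) follows the mixture method of \citet{bm} and \citet{robins09}. Its new ingredient is a conversion of any obstruction to robustness into two priors that a single observation cannot distinguish.

Parts (i) and (ii) match near every positive categorical law with tolerance $t(\mu^0)\ge1$. To see this, take $t=t(\mu^0)$ and let $\Theta$ be a small neighborhood of $\theta^0$. Part (i) covers every $\Phi$. By the definition of tolerance, part (ii) covers every constant $\Phi$ outside a proper linear subspace. Theorems~\ref{thm:worst} and~\ref{thm:typical} show when it covers class prevalences.

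\begin{example}
For $m\ge3$ complete categorical proxies, every class prevalence has threshold $d/(2\lceil m/2\rceil)$. In the three-proxy model of \citet{guo} this is $d/4$. A fourth proxy leaves it unchanged, and a fifth lowers it to $d/6$.
\end{example}

\begin{example}
Let $K=4$, $m=8$ and $\psi=P(H=4)$. Complete proxies have tolerance $3$ and threshold $d/8$. Near identically distributed binary proxies, ordered as in Theorem~\ref{thm:worst}(iii), the tolerance at the center is $1$ and the threshold is $d/4$. For typical binary proxies, the words
\[
00000000,\qquad 11111000,\qquad 00011111,\qquad 11100111
\]
have pairwise distance at least $5$, while $4v_3=372>256$. By Theorem~\ref{thm:typical} the tolerance is $2$, and the threshold is $d/6$.
\end{example}

\begin{remark}
Parts (ii) and (iii) give the exact minimax rate in an interval ending at the threshold. We do not determine the rate for $s\le s_*$ in other cases. We also do not claim that $\varphi$ has minimal variance.
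\end{remark}

\section{Conclusion}

The number of proxy models that may be wrong is the solution of a finite linear-algebra problem, and it fixes the smoothness needed for $\sqrt n$-consistent estimation by any method. Additional proxies can therefore make such estimation possible where it was impossible, even if each is binary and the latent variable has many classes. It remains open to find the typical tolerance between the bounds of Theorem~\ref{thm:typical}, and the minimax rate throughout the range below the threshold.

\appendix

\section{Appendix A}\label{app:worst}

The theorem of \citet{rado} states that finitely many subspaces have linearly independent representatives if and only if every $k$ of them span a space of dimension at least $k$. We need the following extension. Its use of generic linear sections is in the spirit of \citet{lovasz}.

\begin{lemma}\label{lem:rado}
Let $L_1,\dots,L_a$ be subspaces of a finite-dimensional real space $U$. Suppose $\dim\sum_{i\in I}L_i\ge|I|+p$ for every nonempty $I$. Then for every nonzero $u\in\bigwedge^pU$ there are $z_i\in L_i$ with $u\wedge z_1\wedge\dots\wedge z_a\ne0$.
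\end{lemma}

\begin{proof}
The conclusion says that the $z_i$ are independent and that $u$ has nonzero image in $\bigwedge^p(U/Z)$, where $Z$ is their span.

Fix $i$ and add $p$ further copies of $L_i$ to the family. Rado's condition still holds. Hence the independent tuples $z\in\prod_lL_l$ with $\dim(L_i+Z)\ge a+p$ form a nonempty Zariski-open set. Choose $z$ in the intersection of these $a$ sets. A generic linear map $\Xi:U\to\R^p$ vanishing on $Z$ then maps every $L_i$ onto $\R^p$.

By this surjectivity, every linear map $\Xi'$ close to $\Xi$ annihilates some $z_i'\in L_i$ close to $z_i$, and the $z_i'$ remain independent. The function $\Xi'\mapsto(\bigwedge^p\Xi')u$ is a nonzero polynomial, so we may choose such a $\Xi'$ at which it does not vanish. Since $\Xi'$ factors through $U/Z'$, the image of $u$ in $\bigwedge^p(U/Z')$ is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
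(i) We may assume $t=t_*\ge0$. The function $f(a)=\sum_j(\min\{k_j,a\}-1)$ is concave. By the definition of $t_*$, the inequality
\begin{equation}\label{eq:conc}
f(a)\ge(t+1)a-1
\end{equation}
holds at $a=2$ and $a=K$. It therefore holds for $2\le a\le K$.

Suppose $(w_h)$ is a relation of order $t$ with $w_g\ne0$. Write $w_g=\sum_Tu_T\otimes\mu_{g,T^c}$ as in Equation~\ref{eq:dec}, and fix an inclusion-maximal $T$ with $u_T\ne0$. Set
\[
U=\bigoplus_jE_j,\qquad \eta_{hj}=\mu_{hj}-\mu_{gj}\in E_j,\qquad L_h=\operatorname{span}\{\eta_{h1},\dots,\eta_{hm}\}\subseteq U .
\]
Consider the family with $t+1$ copies of $L_h$ for each $h\ne g$. A subfamily involving a nonempty set $S$ of classes has at most $(t+1)|S|$ members. By Equation~\ref{eq:conc}, its span has dimension
\[
\sum_j\dim\operatorname{span}\{\eta_{hj}:h\in S\}\ \ge\ f(|S|+1)\ \ge\ (t+1)|S|+t .
\]
Thus Lemma~\ref{lem:rado} applies with $p=|T|$ to $u_T\in E_T\subseteq\bigwedge^{|T|}U$.

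By multilinearity, each representative of $L_h$ may be taken to be one of the vectors $\eta_{hj}$. Call these vectors \emph{selected}. They are independent, so for each $h\ne g$ the vector $\eta_{hj}$ is selected for $t+1$ distinct values of $j$. If $Z_j$ is the span of the selected vectors in $E_j$, then $u_T$ has nonzero image in $\bigotimes_{j\in T}E_j/Z_j$.

For $j\in T$, we may therefore choose linear forms $\ell_j$ on $V_j$ that vanish on $\mu_{gj}$ and $Z_j$ and satisfy $(\bigotimes_{j\in T}\ell_j)(u_T)\ne0$. For $j\notin T$, choose $\ell_j$ equal to $1$ at $\mu_{gj}$ and to $-1$ at each selected vector in $E_j$. In both cases $\ell_j(\mu_{hj})=0$ whenever $\eta_{hj}$ is selected.

Let $\ell=\bigotimes_j\ell_j$. For $h\ne g$, at least $t+1$ factors of $\ell$ vanish at the corresponding $\mu_{hj}$, so $\ell$ annihilates $O_h^t$. In $w_g$, the form $\ell$ annihilates every term whose index set does not contain $T$. Maximality of $T$ gives $\ell(w_g)=(\bigotimes_{j\in T}\ell_j)(u_T)\ne0$. This contradicts $\sum_hw_h=0$, and Lemma~\ref{lem:basic} proves (i).

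(ii) Choose $T$ with $|T|\le t$ and $|T^c|\le t$. The tensor $\mu_{g,T}\otimes\mu_{h,T^c}$ lies in $O_g^t\cap O_h^t$. Its inner product with a robust version must equal both $\phi(g)$ and $\phi(h)$.

(iii) The mean $\mu_j(z)$ of $b_j$ under $\mathrm{Bin}(k_j-1,z)$ is an invertible linear image of $(1,z,\dots,z^{k_j-1})$. The Vandermonde determinant gives the Kruskal ranks. Let $t=t_*+1$. By (ii) we may assume $2t<m$, and then $\sum_j(k_j-1)\le(t+1)K-2$.

If $\Lambda$ were a $t$-robust version, the polynomial $F(z)=\ip{\Lambda}{\bigotimes_j\mu_j(z)}$ would satisfy $F(z)=\mathbb I\{h=K\}+O((z-z_h)^{t+1})$ for each $h$, by Equation~\ref{eq:bias}. Then $F$ is divisible by $F_0(z)=\prod_{h<K}(z-z_h)^{t+1}$, and the quotient has degree less than $t$. But the $t$th derivative of the quotient at $z_K$ equals that of $1/F_0$. The latter is nonzero, since every term of its Leibniz expansion has sign $(-1)^t$. This is a contradiction.
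\end{proof}

\section{Appendix B}\label{app:typical}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Define $O(y)$ as $O^t_h$ was defined, for any tuple $y$ of nonzero vectors $y_j\in V_j$. It depends only on the lines they span, so almost-everywhere statements about such tuples and about configurations are equivalent. The group $\mathcal G=\prod_jGL(V_j)$ preserves null sets and satisfies $O(gy)=gO(y)$. It acts irreducibly on $V$, because its elements span $\operatorname{End}(V)$. We also use that the rank of a polynomial matrix equals its maximum almost everywhere.

\emph{The dichotomy.} The alternatives are clearly exclusive. Suppose (b) fails, so that some nonconstant $\phi(H)$ has a $t$-robust version on a set of positive measure. Solvability is an equality of two ranks, so it then holds almost everywhere.

The functions $\phi(H)$ with this property form a linear space. It contains the constants and a nonconstant function, and it is invariant under relabeling. Subtracting a transposed copy of the nonconstant function shows that it contains a difference of two class indicators. Hence it contains all such differences, and so all functions of $H$.

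By Lemma~\ref{lem:basic}(i), at almost every configuration all relations satisfy $\ip{\mathbf 1}{w_h}=0$ for each $h$. By Fubini's theorem, at almost every configuration all relations satisfy $\ip{\mathbf 1}{gw_h}=0$ for almost every $g\in\mathcal G$, and by continuity for every $g$. The tensors $g^\top\mathbf 1$ span $V$, so every $w_h=0$. This is (a).

\emph{Counting and codes.} If $Kv_t>D$, then $\M$ cannot have full column rank, so (b) holds. Given a code, choose a basis of each $V_j$ among vectors with first coordinate $1$, and let $\mu_{hj}$ be the basis vector named by letter $j$ of word $h$. The $O^t_h$ are then coordinate subspaces indexed by disjoint Hamming balls. So $\M$ has full column rank at one configuration, and hence almost everywhere.

\emph{Equation~\ref{eq:pack}.} Write $v=v_t$ and $O_i=O(y^{(i)})$. Let $a_k$ be the almost-everywhere value of $\dim\big(O_0\cap(O_1+\dots+O_k)\big)$. This sequence is nondecreasing and at most $v$. Adding a space to a sum of $k$ spaces increases the dimension by $v-a_k$.

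We claim that $0<a_k=a_{k+1}$ implies $O_1+\dots+O_k=V$ almost everywhere. Both $O_0\cap(O_1+\dots+O_k)$ and $O_0\cap(O_2+\dots+O_{k+1})$ lie in $O_0\cap(O_1+\dots+O_{k+1})$ and have its dimension, so they coincide. Repeating this step gives, almost everywhere,
\[
O_0\cap(O_1+\dots+O_k)\subseteq O_{k+1}+\dots+O_{2k}.
\]
Let $J$ be the set of vectors that lie in almost every sum of $k$ spaces. It is a $\mathcal G$-invariant subspace, and it is nonzero by the last display and Fubini's theorem. Thus $J=V$, which proves the claim.

If (a) fails, then $a_{K-1}\ge1$. By the claim, the sequence increases strictly from there until it reaches $v$, at which point the sum is $V$. Therefore
\[
D\le(K-1)v+(v-1)+(v-2)+\dots+1=(K-1)v+\binom v2,
\]
and Equation~\ref{eq:pack} fails.
\end{proof}

\section{Appendix C}\label{app:ext}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
The derivative of $\tau$ in the direction $(\dot\pi,\dot\mu)$ is
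\[
\sum_h\Big(\dot\pi_h\mu_h^\otimes+\pi_h\sum_j\dot\mu_{hj}\otimes\mu_{h,\{j\}^c}\Big),\qquad\dot\mu_{hj}\in E_j .
\]
It is injective when $t(\mu)\ge1$ and all $\pi_h>0$. Hence $\tau$ has a smooth local left inverse at each point of $\Theta$. Since $\tau$ is a homeomorphism from $\Theta$ onto its image, we can shrink the domain of each local inverse so that it returns $\theta$ at every point $\tau(\theta)$, $\theta\in\Theta$, of that domain.

A partition of unity now gives a smooth map $R(y)=(\tilde\pi(y),\tilde\mu(y))$ on a neighborhood of $\tau(\Theta)$, with $R(\tau(\theta))=\theta$ on $\Theta$. Shrink the neighborhood so that $\tilde\pi_h>0$ and $t(\tilde\mu)\ge t$ on it. Let $\chi$ be a smooth cutoff with compact support in this neighborhood, equal to $1$ near $\tau(\Theta)$. Set $\Gamma(y)=\chi(y)G_t(\tilde\mu(y))$.

There is $\rho_0>0$ such that $\|y-\tau(\theta)\|\le\rho_0$ implies $\chi(y)=1$ and $\|R(y)-\theta\|\le C\|y-\tau(\theta)\|$. For such $y$, Equation~\ref{eq:flat} follows from Equation~\ref{eq:bias}. For other $y$, it holds because the left side is at most $C\|\Phi\|$.
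\end{proof}

\section{Appendix D}\label{app:upper}

From here on $r=t+1\ge2$. Constants do not depend on $n$, on $x$, or on the law in $\mathcal P_s$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose $\gamma$ with $d/(2rs)<\gamma<1$ and an integer $L$ with $L(1-\gamma)>1/2$. Partition $[0,1]^d$ into $N\asymp n^\gamma$ congruent cubes, and let $k=\lfloor c_0n/(4LN)\rfloor$. Split the sample into a training half and an evaluation half.

\emph{Local regressions.} For $x$ in a cube $Q$, let $z(x)$ list the monomials of degree less than $s$, in coordinates that rescale $Q$ to the unit cube. Put
\[
Z=\big(z(X)z(X)^\top,\ Bz(X)^\top\big),\qquad\zeta_Q=\E[Z\mid X\in Q].
\]
By the density bounds, the first component of $\zeta_Q$ lies in a fixed compact set of positive definite matrices. Let $\iota$ be a smooth, compactly supported map that equals matrix inversion on this set. Define $y_x(S,S')=S'\iota(S)z(x)$.

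Then $\bar y(x)=y_x(\zeta_Q)$ is the population least-squares fit on $Q$. Least squares reproduces polynomials and is bounded here in the supremum norm. Taylor's theorem therefore gives
\begin{equation}\label{eq:approx}
\|\bar y(x)-\tau(\theta(x))\|\le CN^{-s/d}.
\end{equation}

By Chernoff's bound, every cube contains at least $Lk$ training observations, except with probability at most $Ne^{-ck}$. On the exceptional event set the estimator to zero. For the analysis, extend the observations in each cube to an infinite i.i.d.\ sequence, independently across cubes. All estimators below are bounded, so this changes mean squared errors by $o(1/n)$.

For $l=1,\dots,L$, let $\bar Z_{Q,lk}$ be the mean of $Z$ over the first $lk$ observations in $Q$, and put $\hat y_l(x)=y_x(\bar Z_{Q,lk})$. Since $Z$ is bounded, for each fixed integer $p\ge1$,
\begin{equation}\label{eq:mom}
\E\|\hat y_l(x)-\tau(\theta(x))\|^{2p}\le C\big(k^{-p}+N^{-2ps/d}\big).
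\end{equation}

\emph{The jackknife.} Let $c_1,\dots,c_L$ solve the Vandermonde system $\sum_lc_ll^{-i}=\mathbb I\{i=0\}$ for $0\le i<L$. For every fixed smooth, compactly supported $f$,
\begin{equation}\label{eq:jack}
\E\sum_lc_lf(\hat y_l(x))=f(\bar y(x))+O(k^{-L}).
\end{equation}
Indeed, expand $f\circ y_x$ about $\zeta_Q$ through order $2L-1$. The remainder has expectation $O(k^{-L})$. Each centered moment of $\bar Z_{Q,lk}$ of positive order is a polynomial in $1/(lk)$, with no constant term and with bounded coefficients that do not depend on $l$. The $c_l$ cancel all powers below $L$.

\emph{The estimator.} On the evaluation half, average
\[
\hat\varphi=\sum_lc_l\ip{\Gamma(\hat y_l(X))\Phi(X)}{B}.
\]
Its bias given the training half is
\[
b=\int\sum_lc_l\big\{\ip{\Gamma(\hat y_l(x))\Phi(x)}{\tau(\theta(x))}-\Psi(\theta(x),\Phi(x))\big\}\,dP_X(x).
\]
Apply Equation~\ref{eq:jack} to $\Gamma$, and then Equations~\ref{eq:flat} and~\ref{eq:approx}. This gives $|\E b|\le C(N^{-rs/d}+k^{-L})$.

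The contributions of the $N$ cubes to $b$ are independent. By Equations~\ref{eq:flat} and~\ref{eq:mom}, each has second moment at most $CN^{-2}(k^{-r}+N^{-2rs/d})$. Hence
\[
\E b^2\le C\big(N^{-2rs/d}+k^{-2L}+N^{-1}k^{-r}\big)=o(1/n).
\]
The first two terms are $o(1/n)$ by the choices of $\gamma$ and $L$. The third is $o(1/n)$ because $Nk\asymp n$, $k\to\infty$ and $r\ge2$.

Finally, $\E(\hat\varphi-\varphi)^2\to0$ by Equation~\ref{eq:mom}. The evaluation mean of $\hat\varphi-\varphi$ thus has second moment at most $\E b^2+Cn^{-1}\E(\hat\varphi-\varphi)^2=o(1/n)$. Exchanging the halves and averaging completes the proof.
\end{proof}

\section{Appendix E}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:basic}(i), there is a relation $(w_h)$ of order $r$ at $\mu^0$ with $\sum_h\ip{\Phi_h}{w_h}=1$. By Equation~\ref{eq:dec} we can write
\[
w_h=a_h(\mu_h^0)^\otimes+\pi_h^0\sum_{\alpha:\,h_\alpha=h}\Big(\bigotimes_{j\in T_\alpha}u_{\alpha j}\Big)\otimes\mu^0_{h,T_\alpha^c},
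\]
where $\alpha\in\{1,\dots,A\}$, $u_{\alpha j}\in E_j$ and $1\le|T_\alpha|\le r$. Here $A\ge1$ because the $(\mu_h^0)^\otimes$ are independent. Pairing $\sum_hw_h=0$ with $\mathbf 1$ shows that $\sum_ha_h=0$. For each $\alpha$, choose positive integers $\nu_{\alpha j}$, $j\in T_\alpha$, with sum $r$.

\emph{Two priors.} Fix $\kappa\in\{-1,1\}$. Draw $\alpha$ uniformly, and draw signs $(\sigma_j)_{j\in T_\alpha}$ uniformly subject to $\prod_j\sigma_j=\kappa$. For a small amplitude $e\ge0$, set
\begin{equation}\label{eq:pert}
\pi_h=\pi_h^0+\kappa e^ra_h/A\quad\text{for all }h,\qquad
\mu_{h_\alpha j}=\mu^0_{h_\alpha j}+\sigma_je^{\nu_{\alpha j}}u_{\alpha j}\quad\text{for }j\in T_\alpha,
\end{equation}
and leave the other entries of $\mu^0$ unchanged. A product of signs over a nonempty proper subset of $T_\alpha$ has mean zero. Expanding, and noting that terms even in $\kappa$ cancel, we obtain the exact identity
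\[
\E_+[\pi_h\mu_h^\otimes]-\E_-[\pi_h\mu_h^\otimes]=2e^rw_h/A .
\]
Consequently,
\begin{equation}\label{eq:match}
\E_+\tau(\theta)=\E_-\tau(\theta),\qquad\E_+\Psi(\theta,\Phi)-\E_-\Psi(\theta,\Phi)=2e^r/A .
\end{equation}

Let $X$ be uniform. Partition $[0,1]^d$ into $N\asymp n^{2d/(d+2rs)}$ congruent cubes, with $N\ge n$; this is possible because $s\le s_*$. Let $\epsilon=c_1N^{-s/d}$, so that $\epsilon^r\asymp\delta_n$. On each cube, let $e(x)$ be $\epsilon$ times a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$, supported in the interior. Draw $(\alpha,\sigma)$ independently in each cube, and define $\theta(x)$ by Equation~\ref{eq:pert} with $e=e(x)$. For small $c_1$, all these laws belong to $\mathcal P_s$.

By Equation~\ref{eq:match}, the two prior means of $\psi$ differ by a positive constant times $\epsilon^r$. The prior standard deviations are $O(\epsilon/\sqrt N)$. This is $o(\epsilon^r)$, since $(r-1)s/d<1/2$.

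\emph{Distance between the mixtures.} Condition on the covariates. Under either mixture, the proxy observations in different cubes are independent. Consider a cube containing $k$ observations, with amplitudes $e_1,\dots,e_k\le\epsilon$. For categorical proxies, each outcome probability is linear in $\tau(\theta)$. If $k\le1$, the two mixtures therefore agree by Equation~\ref{eq:match}.

For general $k$, fix $\alpha$ and the $k$ outcomes. Their likelihood $F$ is a polynomial in the quantities $\kappa e_i^r$ and $\sigma_je_i^{\nu_{\alpha j}}$, and its coefficients have absolute sum at most $C^k$. Substitute $\kappa=\prod_j\sigma_j$. Then $\E_+F-\E_-F=2\E[F\prod_j\sigma_j]$, where the signs on the right are independent and uniform.

A monomial contributes only if it contains a factor $\kappa e_i^r$, or contains a factor $\sigma_je_i^{\nu_{\alpha j}}$ for every $j\in T_\alpha$. In both cases its degree in the amplitudes is at least $r$. So $|\E_+F-\E_-F|\le2C^k\epsilon^r$, and the same holds after averaging over $\alpha$.

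There are $D^k$ outcomes, each of probability at least $c^k$. The squared Hellinger distance in the cube is therefore at most $C_1^k\epsilon^{2r}\mathbb I\{k\ge2\}$. Squared Hellinger distance is subadditive over independent components, and a cube contains $k$ observations with probability at most $(n/N)^k/k!$. Averaging over the covariates, the squared distance between the two mixtures is at most
\[
N\epsilon^{2r}\sum_{k\ge2}\frac{(C_1n/N)^k}{k!}\le C\frac{n^2\epsilon^{2r}}{N}\le C'c_1^{2r}.
\]

Choose $c_1$ so small that the total variation distance is at most $1/2$. Every test of $\kappa$ then has average error probability at least $1/4$. Apply this to the test that selects the prior mean of $\psi$ nearer to $\hat\psi$. Since $\psi$ concentrates about its prior means, whose separation is of order $\delta_n$, the result follows.
\end{proof}

\section{Appendix F}\label{app:pairs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
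We correct the estimator of Appendix~\ref{app:upper} using pairs of nearby observations.

\emph{A bilinear correction.} Let $\theta,\theta'\in\Theta$ and $\rho=\max\{\|y-\tau(\theta)\|,\|y-\tau(\theta')\|\}$. Suppose first that $\rho\le\rho_0$. In the notation of Appendix~\ref{app:ext}, put $\Delta_h=(\mu_{hj}-\tilde\mu_{hj}(y))_j$, and define $\Delta_h'$ likewise. By Equation~\ref{eq:bias},
\[
\beta_y(\theta):=\ip{\Gamma(y)\Phi}{\tau(\theta)}-\Psi(\theta,\Phi)=\sum_h\tilde\pi_hP_h(\Delta_h)+O(\rho^{r+1}).
\]
Here $P_h$ is a homogeneous polynomial of degree $r$ with coefficients smooth in $y$. Each of its monomials uses at most one coordinate from each proxy.

Because $r$ is even,
\[
S_h=P_h(\Delta_h-\Delta_h')-P_h(\Delta_h)-P_h(\Delta_h')
\]
is a linear combination of products $p(\Delta_h)p'(\Delta_h')$ of such monomials, whose degrees lie between $1$ and $t$ and add up to $r$.

Expanding $\tau(\theta)$ about $\tilde\mu$ gives $\tau(\theta)=\M\,(\pi_hp(\Delta_h))_{h,p}+O(\rho^r)$, where $\M=\M(\tilde\mu)$ and $p$ runs over these monomials of degree at most $t$. Hence coordinate $(h,p)$ of $(\M^\top\M)^{-1}\M^\top\tau(\theta)$, divided by $\tilde\pi_h$, equals $p(\Delta_h)+O(\rho^{\deg p+1})$.

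Substitute these linear functions of $\tau(\theta)$ and $\tau(\theta')$ into $\frac12\sum_h\tilde\pi_hS_h$, and multiply by $\chi(y)$. The result is a bilinear form $\Gamma_2(y)$, smooth and compactly supported in $y$. Since $\Delta_h-\Delta_h'=(\mu_{hj}-\mu'_{hj})_j$,
\begin{equation}\label{eq:pair}
\Big|\tfrac12\beta_y(\theta)+\tfrac12\beta_y(\theta')+\Gamma_2(y)[\tau(\theta),\tau(\theta')]\Big|\le C\big(\|\theta-\theta'\|^r+\rho^{r+1}\big).
\end{equation}
For $\rho>\rho_0$, this bound holds because the left side is bounded.

\emph{The estimator.} The condition $s>ts_*/(t+2)$ is equivalent to $(r+1)s/d>2rs/(d+2rs)$. We can therefore choose $\gamma<1$ in Appendix~\ref{app:upper} so that $N^{-(r+1)s/d}=o(\delta_n)$. Choose $L$, $k$ and $\hat y_l$ as there. Since $s\le1$, each $\hat y_l$ is constant on the $N$ cubes. Refine them into $N'\asymp n^{2d/(d+2rs)}$ congruent small cubes. To the evaluation mean of $\hat\varphi$, add the average over ordered evaluation pairs $i\ne i'$ of
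\[
N'\,\mathbb I\{X_i,X_{i'}\text{ lie in the same small cube}\}\sum_lc_l\,\Gamma_2(\hat y_l(X_i))[B_i,B_{i'}].
\]

Because $X$ is uniform, the bias given the training half is obtained from the expression inside the absolute value in Equation~\ref{eq:pair}. One evaluates it at $y=\hat y_l(x)$, $\theta=\theta(x)$ and $\theta'=\theta(x')$, sums with weights $c_l$, and averages over pairs $(x,x')$ in a common small cube. For such pairs, $\|\theta(x)-\theta(x')\|\le C(N')^{-s/d}$.

Apply Equation~\ref{eq:jack} to $\Gamma$ and $\Gamma_2$, and use Equation~\ref{eq:mom} and independence across the $N$ cubes as before. The second moment of the bias is at most
\[
C\big((N')^{-2rs/d}+N^{-2(r+1)s/d}+k^{-2L}+N^{-1}k^{-r-1}\big)=O(\delta_n^2),
\]
where we used $\delta_n^2\ge1/n$.

The pair kernel has second moment $O(N')$, and its conditional mean given either argument is bounded. The variance of the estimator given the training half is therefore $O(1/n+N'/n^2)=O(\delta_n^2)$.
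\end{proof}

\end{document}
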